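# SIDING: Tight Limits of Dictionary Selection for Model-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based learners often fit their posterior to a selected subset of the observed transitions. The STEERING algorithm of Chakraborty et al. (2023) keeps one transition from each batch of $Z$, and its analysis credits this selection for a squared model error of order $1/k$ after $k$ episodes. We determine how far any selection rule can improve this rate at a state-action pair, when the retained dictionary is the rule's only memory. For a transition with two possible successors, the optimal error is $\Theta(1/(kZ^{3/4}))$. This is polynomially below the error of ranked set sampling and polynomially above the Cramér–Rao bound. With three or more successors, the optimal error drops to $\Theta(1/(kZ))$. The lower bound rests on a cubic information inequality for urn processes. The upper bounds come from a new rule, SIDING (**S**elect**I**on with **D**ictionary-only memory for model learn**ING**). We also show that the Stein selection rule itself is inconsistent for every $Z\ge3$.

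## 1 Introduction

Posterior sampling methods for reinforcement learning maintain a dictionary of transitions from which the model is inferred. STEERING (Chakraborty et al., 2023) curates this dictionary. It splits each episode into batches of size $Z$, keeps the member of each batch that minimizes a Stein criterion, and updates the posterior as if the kept samples were ordinary data. Lemma 4.2 of that paper bounds the resulting squared discrepancy by $O(S^2A/k)$. Lemma 4.3 sums this to the $\log K$ bound on which the regret analysis rests.

Two issues remain. (1) The bound shows no benefit from $Z$, although a well-chosen sample should be worth more than a random one. (2) Stein selection was designed for a known target, whereas here the target is estimated from the dictionary being selected. This leads to our question:

*If a learner remembers only the samples it keeps, how much can it gain by choosing one sample out of $Z$?*

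We answer it up to constant factors. Appendix A discusses earlier work.

**Contributions.**

▷ For two successors, no rule gains more than $O(Z^{3/4})$ (Theorem 4.2). This caps every prior-free guarantee, whatever the number of states.

▷ SIDING gains $\Omega(Z^{3/4})$ with two successors and $\Omega(Z)$ with three or more (Theorem 4.3). Both are optimal. The best earlier gain we know of is $\sqrt Z$.

▷ With two successors, an auxiliary register of $\Theta(\sqrt Z)$ states is necessary and sufficient for a gain of order $Z$ (Theorem 4.5).

▷ Stein selection converges to an explicit wrong model, for every kernel (Proposition 2.1).

## 2 Problem Formulation

We isolate one state-action pair, with unknown successor distribution $p$ on $\{1,\dots,S\}$. At step $k$ the learner sees a batch of $Z$ independent draws from $p$ and appends one of them to the dictionary. The dictionary is a multiset, described by its count vector $N_k$.

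**Selection Rules and Risk.** A *selection rule* chooses the sample as an arbitrary function of $k$, $N_{k-1}$, the batch and fresh randomness. This includes every rule built from a kernel, a discrepancy or samples from the pair's posterior. Its risk is
$$R_k(p)=\mathbb E_p\|\hat p_k-p\|_2^2,\qquad \hat p_k=N_k/k .$$
Under a uniform Dirichlet prior, the posterior mean $\bar p_k=(N_k+\mathbf 1)/(k+S)$ is within $O(1/k)$ of $\hat p_k$.

We let $p$ range over a box
$$\mathcal B=\{p:\ a_z\le p_z\le b_z\text{ for }z<S\},\qquad 0<a_z<b_z,\quad \textstyle\sum_{z<S}b_z<1 .$$
We write $\langle\cdot\rangle$ for the uniform average over $\mathcal B$. Unless stated otherwise, positive constants $c,C$ depend only on $S$ and $\mathcal B$. For $S=2$ we identify $p$ and $N_k$ with their first coordinates. The optimal gain will turn out to be
$$G=Z^{3/4}\ \text{ if }S=2,\qquad G=Z\ \text{ if }S\ge3 .$$

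**Discrete Stein Discrepancy.** Let $l$ be a strictly positive definite kernel and $q$ a positive distribution. With cyclic indices, the Stein feature of Yang et al. (2018) used in STEERING, and its squared discrepancy, are
$$\xi_q(y)=l(y-1,\cdot)-\frac{q_{y+1}}{q_y}\,l(y,\cdot),\qquad \mathrm{DSD}(q,p)=\|\mathbb E_{y\sim p}\,\xi_q(y)\|^2 .$$
*Stein selection* draws $q$ from the current posterior. It keeps the batch member $y$ that minimizes $\|\xi_q(y)+\sum_i\xi_q(y_i)\|^2$, where the sum runs over the dictionary. This is the selection step of STEERING with one batch per episode.

### 2.1 Limitations of Existing Selection Rules

**(L1) Stein Selection Is Inconsistent.** It fits the dictionary to a model that was itself fitted to the dictionary.

**Proposition 2.1.** *Let $S=2$ and $0<p<1$. For every Beta prior and every kernel $l$, Stein selection satisfies*
$$\hat p_k\to\tfrac12\big(1+p^Z-(1-p)^Z\big)\quad\text{almost surely.}$$
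*The limit differs from $p$ whenever $Z\ge3$ and $p\neq\frac12$. Nevertheless, a posterior sample $q$ satisfies $\mathrm{DSD}(q,\hat p_k)=O(1/k)$ in probability.*

Appendix B has the proof. For $p=0.8$ and $Z=10$, the limit is about $0.55$. Thus decay of the empirical discrepancy, which is what Lemma 4.2 of Chakraborty et al. addresses, does not imply convergence to the true model.

**(L2) Classical Bounds Leave a Polynomial Gap.** Keeping the first sample gives risk of order $1/k$. Ranked set sampling cycles through the order statistics of the batches and gives $1/(k\sqrt Z)$. The Cramér–Rao bound only excludes risk below order $1/(kZ)$.

## 3 Proposed Approach and Algorithm

SIDING uses the counts both to store an estimate and as workspace for testing it.

### 3.1 Selecting at a Requested Rate

Put $\alpha=\min\{a_1,\dots,a_{S-1},1-\sum_z b_z\}$ and $\eta=\alpha/(8S)$. A *request* is a vector $\nu\in\prod_{z<S}[a_z-3\eta,b_z+3\eta]$.

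**Lemma 3.1.** *There are constants $c_1\in(0,1]$ and $Z_0$ with the following property. For $Z\ge Z_0$, every request $\nu$ and every $y<S$, there is a randomized choice $Y$ from the batch such that, for all $p\in\mathcal B$:*

1. *$|\mathbb P(Y=z)-\nu_z|\le\eta/2$ for all $z<S$.*
2. *The bias $\beta=\mathbb P(Y=y)-\nu_y$ depends only on $(\nu_y,p_y)$, has the sign of $p_y-\nu_y$, and satisfies $|\beta|\ge c_1\min\{1,\sqrt Z\,|p_y-\nu_y|\}$.*

Appendix C has the proof. SIDING always selects in this way, with $y$ the coordinate being updated (or $y=1$ if there is none). It remains to specify the requests.

### 3.2 Storing an Estimate in the Counts

Time is divided into epochs. For an epoch starting at time $n$, set
$$L=G/\sqrt Z,\qquad W=\sqrt{n/G},\qquad h=W/(nL),\qquad \rho=\lceil\log^2n\rceil .$$
The *sites* of coordinate $z<S$ are the integers $j$ with $jh\in[a_z,b_z]$. The *home track* of $j$ is $k\mapsto kjh$. The rule stores the estimate $jh$ by keeping $N_k(z)$ near this track.

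Every track below has an index $j$, and its increments are within $\eta$ of $jh$. A coordinate *steers* to a family of tracks by finding the nearest one. If that track has index $j$, it requests $\nu_z=jh+2\eta$ when the count is below the track, and $\nu_z=jh-2\eta$ otherwise. By default, every coordinate steers to the home tracks of its sites.

### 3.3 Testing the Estimate

A test of level $i$ uses
$$u=W/2^i,\qquad u'=u+4\rho,\qquad T=\lceil W^2/8^i\rceil,\qquad d=2\lceil 2L/2^i\rceil+2 .$$
Given a residue $r$, call the integers $j\equiv r\pmod d$ *active*. The *open track* of an active $j$ is its home track. The open tracks of $j+1,\dots,j+d-1$ are equally spaced from $kjh+u'$ to $k(j+d)h-u'$. This clears room around each active track.

A *slot* for coordinate $y$ has four phases. Here $\tau=\lceil16k_0dh/\eta\rceil$, where $k_0$ is the slot's starting time.

1. **Open** ($\tau$ steps). Steer to the tracks of the sites, interpolated linearly from home to open.
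2. **Test** ($T$ steps). If $|N_k(y)-kjh|<u$ for an active site $j$, request $\nu_y=jh$. Otherwise steer to the open tracks of those inactive integers that are sites or adjacent to sites.
3. **Round** ($\tau$ steps). Steer to the open tracks of the sites.
4. **Close** ($\tau$ steps). Reverse the interpolation of phase 1.

A *sweep* guarantees that the current site is tested.

- For $S=2$, a sweep consists of $d$ slots: first the even residues, then the odd ones. The clock determines the residue.
- For $S\ge3$, a sweep is one slot with two extra phases, and a second coordinate $z\notin\{y,S\}$ stores the residue.
  - For $\tau$ steps before Open, $r$ is read off as the residue of the site nearest to $N_k(y)/(kh)$. Meanwhile $z$ steers to the tracks $kh(j+r/(4d))$, with $j$ ranging over its sites.
  - During the four phases, $z$ steers to the union of these families over all residues, and $r$ is read from its nearest track.
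  - For $\tau$ steps after Close, $z$ steers home.

### 3.4 SIDING: Proposed Algorithm

Let $I$ be the largest integer with $4^{I+1}\le c_1W$, and put $A_i=4^{i+1}L^2/c_1$. For a large constant $\Lambda$, set
$$M_I=\lceil2/h\rceil,\qquad M_i=\lceil2A_{i+1}\rceil\quad(0<i<I),\qquad M_0=\lceil\Lambda L^2\rceil .$$

> **Algorithm 1: SIDING**
> 1. Keep the first sample of each batch until a large time $n_0(Z)$. If $Z<Z_0$, do so forever.
> 2. Start an epoch, with $n$ the current time. Steer all coordinates home for $\lceil4n/\eta\rceil$ steps.
> 3. For $y=1,\dots,S-1$ and $i=I,I-1,\dots,0$, run $M_i$ sweeps of level $i$ on coordinate $y$.
> 4. Return to step 2.

The schedule is deterministic and every request is a function of the time and the counts. Hence SIDING is a selection rule.

## 4 Risk Analysis

We begin with the inequality behind the lower bound. Let $J_t$ be the $t$-th absolute moment of the score of one batch. For $S=2$, write $f_n(p)=\mathbb E_pN_n$ and $\sigma_n^2=\mathrm{Var}_pN_n$. The Cramér–Rao inequality reads $|f_n'|^2\le J_2\,\sigma_n^2\,n$. Selection rules obey a second constraint.

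**Lemma 4.1 (Cubic Information Inequality).** *For $S=2$, every selection rule satisfies, for all $n$ and $0<p<1$,*
$$|f_n'(p)|^3\le48\,J_3\,\sigma_n^3\sum_{k=0}^{n-1}(1+\sigma_k).$$

So a count that has been tightly concentrated in the past cannot respond strongly to $p$.

**Theorem 4.2 (Lower Bound).** *For all $Z,K\ge1$ and every selection rule,*
$$\sum_{k=1}^K\langle R_k\rangle\ge\frac{c\log K}{G}.$$

Both results are proved in Appendix D. Distributions supported on two outcomes exist for every $S$. Therefore no guarantee of the form $R_k(p)\le\gamma/k$ can hold for all $p$ and $k$ unless $\gamma\ge cZ^{-3/4}$.

**Theorem 4.3 (Matching Upper Bound).** *For every $Z$, SIDING satisfies*
$$\limsup_{k\to\infty}\ \sup_{p\in\mathcal B}\ kR_k(p)\le\frac CG .$$

Appendix E has the proof. The two theorems match both for the risk at individual times and for the cumulative risk. They also transfer to the Stein loss (Appendix F).

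**Corollary 4.4.** *Theorems 4.2 and 4.3 hold with $R_k(p)$ replaced by $\mathbb E_p\,\mathrm{DSD}(\bar p_k,p)$, with constants that also depend on $l$.*

**Remark 1 (Origin of the Exponent).** An error of $W/n$ leaves room $W$ in the count, and a running sum fills that room in $W^2$ steps. Averaging $L^2$ such tests requires $L$ sites within the same room. With a single count, only one of these sites can be tested at a time. So a fraction $1/L$ of the batches is used, which gives $G=Z/L$. The time budget $L^3W^2=n$ gives $G=L^3$. Together these force $G=Z^{3/4}$.

**Remark 2 (Scope).** The results concern the dictionary of one state-action pair and its posterior mean. A posterior draw adds its own variance of order $1/k$. We do not optimize the dependence on $S$, and Theorem 4.3 is asymptotic in $k$.

**Selection with a Register.** Finally, let the rule also read and rewrite a register with $m$ states at every step.

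**Theorem 4.5.** *For $S=2$, every such rule satisfies*
$$\liminf_{K\to\infty}\frac1{\log K}\sum_{k\le K}\langle R_k\rangle\ge c\,Z^{-4/5}m^{-2/5}.$$
*Some rule with $m\le4\sqrt Z+4$ satisfies $\limsup_k\sup_{\mathcal B}kR_k\le C/Z$.*

Appendix G has the proof.

## 5 Conclusions

When the dictionary is the only memory, a selected sample is worth order $Z^{3/4}$ random samples for two successors, and order $Z$ for three or more. Stein selection does not attain the first rate, since it is inconsistent. The sharp dependence on $S$ remains open, as does the exact gain for registers with between $2$ and $\sqrt Z$ states.

# Appendix

## A Context of Related Works

**Selection with a Known Target.** Stein point MCMC (Chen et al., 2019), on which STEERING's selection is modeled, and online thinning (Dwivedi et al., 2019) compare candidates with a given distribution. Our target is unknown.

**Selection with an Unknown Target.** Ranked set sampling (McIntyre, 1952; Stokes & Sager, 1988) is a selection rule in our sense. For $S=2$, its variance per step is $Z^{-1}\sum_r\pi_r(1-\pi_r)\asymp Z^{-1/2}$, where $\pi_r=\mathbb P(\mathrm{Bin}(Z,p)\ge r)$. The closest model is that of Immorlica et al. (2024). Their learner also has no state beyond the retained data, and it encodes a stochastic approximation iterate in those data. It continually replaces its data, whereas our dictionary only grows. For $S=2$, our rules are time-dependent versions of the urns of Hill et al. (1980).

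**Inference with Limited Memory.** This literature caps the number of states (Berg et al., 2023; Wu et al., 2026). Our counts have no cap, and the accuracy requirement itself limits the usable states. Braverman et al. (2021) found a threshold at bias $n^{-1/3}$ for testing a coin with a narrow branching program. Their result suggested to us both the cube in Lemma 4.1 and trading time for workspace. Accounting by state probabilities and value gaps is standard for branching programs (e.g., Braverman et al., 2014). Our integration by parts is the one behind the van Trees inequality (Gill & Levit, 1995).

## B Proof of Proposition 2.1

For $S=2$ we have $\xi_q(y)=(\mathbf 1\{y=1\}-q)\,\zeta_q$, where $\zeta_q=l(2,\cdot)/(1-q)-l(1,\cdot)/q\ne0$. So at step $k+1$ the rule prefers outcome 1 exactly when $q>(N_k+\frac12)/(k+1)$. Let $\pi_k$ be the posterior probability of this event. Outcome 1 is kept with conditional probability
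$$\pi_k\big(1-(1-p)^Z\big)+(1-\pi_k)\,p^Z .$$

By the martingale strong law, $\hat p_k$ minus the running average of these probabilities tends to zero. In particular, $\hat p_k$ eventually stays in a compact subset of $(0,1)$. The Beta posterior is then asymptotically normal, with mean $\hat p_k+O(1/k)$ and standard deviation of order $k^{-1/2}$. Hence $\pi_k\to\frac12$, which gives the stated limit $p_\infty$.

Next,
$$2p_\infty-1=(2p-1)\sum_{i=0}^{Z-1}p^i(1-p)^{Z-1-i},$$
and for $Z\ge3$ the sum is less than 1 by the binomial theorem. The last claim follows from $\mathrm{DSD}(q,\hat p_k)=(\hat p_k-q)^2\|\zeta_q\|^2$. ∎

## C Proof of Lemma 3.1

Put $\nu_S=1-\sum_{z<S}\nu_z$, so that every $\nu_z\ge\alpha/2$. Let $U$ be the number of copies of $y$ in the batch. Return $y$ with probability
$$\phi(U)=\gamma\,\mathbf 1\{U\ge1\}+\tfrac\eta4\,\mathbf 1\{U>Z\nu_y\}+(1-\gamma-\tfrac\eta4)\,\mathbf 1\{U=Z\}.$$
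Here $\gamma$ is chosen so that $g(t)=\mathbb E\,\phi(\mathrm{Bin}(Z,t))$ satisfies $g(\nu_y)=\nu_y$. If $y$ is not returned, draw $z\ne y$ with probability $\nu_z/(1-\nu_y)$. Return $z$ if it is present, and otherwise any member other than $y$.

As $Z\to\infty$, we have $\gamma=\nu_y-\eta/8+o(1)$ uniformly. So the three coefficients are positive for large $Z$. The choice is feasible because $\phi(0)=0$ and $\phi(Z)=1$.

With probability $1-o(1)$ the batch contains every outcome. On that event, the conditional probability of returning any $z$ is within $\eta/4$ of $\nu_z$. This proves (1).

The function $g$ is increasing. For $|t-\nu_y|\le Z^{-1/2}$, the de Moivre–Laplace local limit theorem gives
$$g'(t)\ge\tfrac\eta4\,Z\,\mathbb P\big(\mathrm{Bin}(Z-1,t)=\lfloor Z\nu_y\rfloor\big)\ge c_1\sqrt Z .$$
Since $\beta=g(p_y)-g(\nu_y)$, this proves (2). ∎

## D Proofs of Lemma 4.1 and Theorem 4.2

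### D.1 Proof of Lemma 4.1

The count is a Markov chain. Let $g_k(s)$ be its probability of moving from $s$ to $s+1$ at step $k$, extended by zero to $s\notin[0,k-1]$. Define
$$V_n(s)=s,\qquad \delta_k(s)=V_k(s+1)-V_k(s),\qquad V_{k-1}(s)=V_k(s)+g_k(s)\delta_k(s).$$
Then $V_k(N_k)=\mathbb E[N_n\mid N_k]$, and
$$\delta_{k-1}(s)=(1-g_k(s))\,\delta_k(s)+g_k(s+1)\,\delta_k(s+1).\tag{1}$$
Since $\delta_n\equiv1$, every $\delta_k(s)$ is nonnegative.

For a pair $(k,s)$, abbreviate $\delta=\delta_k(s)$, $g=g_k(s)$, $v=g(1-g)$, and
$$\mu=\mathbb P(N_{k-1}=s),\qquad \omega=\min\{\mathbb P(N_{k-1}\le s),\ \mathbb P(N_{k-1}\ge s)\}.$$
Unlabeled sums run over pairs with $1\le k\le n$ and $\mu>0$.

**Step 1: the derivative.** The product rule gives $f_n'=\sum\mu\delta\,\partial_pg$. Let $B$ be the increment of the count from state $s$. Then $\partial_pg=\mathbb E[(B-g)\cdot\text{score}]$, and $\mathbb E|B-g|^{3/2}=v(\sqrt g+\sqrt{1-g})\le\sqrt2\,v$. By Hölder's inequality,
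$$|f_n'|\le(2J_3)^{1/3}\sum\mu\,\delta\,v^{2/3}.\tag{2}$$

**Step 2: the variance.** Orthogonality of the increments of the martingale $V_k(N_k)$ gives
$$\sum\mu\,\delta^2v=\sigma_n^2.\tag{3}$$

**Step 3: an entropy potential.** Let $F_k$ be the distribution function of $N_k$, and let $\psi$ be the binary entropy in nats. Put
$$\Psi_k=\sum_{s\in\mathbb Z}\psi(F_k(s))\,\delta_k(s),$$
so that $\Psi_0=0$. We have $F_k(s)=(1-g)F_{k-1}(s)+gF_{k-1}(s-1)$. By (1) and a shift of the index,
$$\Psi_{k-1}=\sum_s\delta_k(s)\big[(1-g)\,\psi(F_{k-1}(s))+g\,\psi(F_{k-1}(s-1))\big].$$
Thus $\Psi_k-\Psi_{k-1}$ is a sum of Jensen gaps with weights $\delta\ge0$. The interval $[F_{k-1}(s-1),F_{k-1}(s)]$ has length $\mu$, and on its interior $-\psi''(t)=1/(t(1-t))\ge1/\omega$. So each gap is at least $v\mu^2/(2\omega)$.

We also have $\psi(t)=\psi(1-t)$ and $\psi(t)\le t\log(e/t)\le2t^{3/4}$. By Chebyshev's inequality,
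$$\Psi_n=\int\psi(F_n(x))\,dx\le2\int\min\Big\{1,\frac{\sigma_n^2}{(x-f_n)^2}\Big\}^{3/4}dx=12\sigma_n .$$
Hence
$$\sum\mu^2\delta\,v/\omega\le24\sigma_n.\tag{4}$$

**Step 4: the usable states.** Splitting at a median of $N_{k-1}$ shows that
$$\sum_s\omega\le1+\mathbb E|N_{k-1}-\text{median}|\le1+\sigma_{k-1}.\tag{5}$$

Finally,
$$\mu\,\delta\,v^{2/3}=(\mu\delta^2v)^{1/3}\,(\mu^2\delta v/\omega)^{1/3}\,\omega^{1/3}.$$
Apply Hölder's inequality to (2) and insert (3), (4) and (5). ∎

### D.2 Proof of Theorem 4.2

Let $S=2$, and put $e_k=1+\langle\mathbb E_p(N_k-kp)^2\rangle^{1/2}$. Fix a smooth density $\lambda$ on $[a_1,b_1]$ that vanishes at both ends. Integration by parts gives
$$n=\int f_n'\,\lambda\,dp+\int(f_n-np)\,\lambda'\,dp\le C\langle|f_n'|\rangle+C(e_n-1).\tag{6}$$
On $\mathcal B$ we have $J_3\le CZ^{3/2}$. Lemma 4.1 and Hölder's inequality give
$$\langle|f_n'|\rangle\le C\sqrt Z\,e_n\Big(\sum_{k=0}^{n-1}e_k\Big)^{1/3}.$$

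Define $E_n^2=e_n^2+n^{-1}\sum_{k=1}^ne_k^2$. Since $e_0=1\le e_n$, the last sum is at most $nE_n$. So (6) yields $n\le C\sqrt Z\,E_n(nE_n)^{1/3}$, that is,
$$E_n^2\ge c\,nZ^{-3/4}.$$
Because $\sum_{n\ge k}n^{-3}\le\frac32k^{-2}$,
$$\sum_{n\le K}\frac{E_n^2}{n^2}\le\frac52\sum_{k\le K}\frac{e_k^2}{k^2}\le C+C\sum_{k\le K}\langle R_k\rangle\le C\sum_{k\le K}\langle R_k\rangle.\tag{7}$$
The last step uses $\langle R_1\rangle\ge c$, which holds because $\hat p_1\in\{0,1\}$. This proves the case $S=2$.

For $S\ge3$, fix $p_2,\dots,p_{S-1}$ and apply (6) to the first count. Using the Cramér–Rao bound $|f_n'|\le C\sqrt{nZ}\,\sigma_n$ and averaging gives $\langle R_n\rangle\ge c/(nZ)$. ∎

## E Proof of Theorem 4.3

For $Z<Z_0$ we have $kR_k\le1$. Now fix $Z\ge Z_0$ and consider an epoch that starts at a large time $n$. Limits are as $n\to\infty$, uniformly in $p\in\mathcal B$ and in $N_n$. Until $\Lambda$ is chosen in E.5, the constants $c,C$ do not depend on it. We use
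$$\sqrt Z\,hW=L^{-2},\qquad Lh=(Gn)^{-1/2},\qquad u,T\ge\sqrt W,\qquad u^2/T\ge2^{i-1},\qquad ndh\ge4u .$$

### E.1 Length of an epoch

For $0<i<I$, the Test phases of level $i$ take at most $C2^{-i}L^3W^2$ steps if $S=2$, and at most $C2^{-i}L^2W^2$ steps if $S\ge3$. Both quantities equal $C2^{-i}n$. The Test phases of level $0$ take at most $C\Lambda n$ steps. Those of level $I$ take $O(\sqrt W/h)=o(n)$.

The other phases of a sweep multiply the clock by at most $\exp(Cd^2h)$. Since $d=4$ at level $I$,
$$h\sum_iM_id_i^2\le C+Ch\big((I+\Lambda)L^4+4^IL^2\big)\le C .$$
The epoch therefore ends at a time $n'\le C\Lambda n$.

### E.2 The counts follow their tracks

Within a slot, $k\le3k_0$, and opening displaces a track by at most $kdh$. By the choice of $\tau$, every track has increments within $\eta$ of $jh$, as required. Open tracks are at least $\min\{u,nh/3\}$ apart. The tracks that store a residue are at least $nh/(4d)$ apart. So in every family, the tracks are more than $10\rho$ apart.

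Let $D_k$ be the distance from a steering count to its family. If $D_k\ge1$, the distance to the currently nearest track changes by at most 1. By Lemma 3.1(1), its mean change is at most $-\eta/2$. If $D_k<1$, then $D_{k+1}\le2$. With $\lambda=\eta/4$, it follows that
$$\mathbb E[e^{\lambda D_{k+1}}\mid\text{past}]\le e^{-\lambda^2}e^{\lambda D_k}+e^{2\lambda}.$$
Iterate this, apply Markov's inequality, and take a union bound over intervals and families. Outside an event of probability $o(n^{-10})$,
$$D_{k+t}\le(D_k-\eta t/4)_++\rho\tag{8}$$
for every interval of a phase on which a coordinate steers to one family. We call a violation of (8) a *failure*.

In the absence of failure, (8) has the following consequences.

- A steering count that comes within $\rho$ of a track stays within $2\rho$ of it while it steers to that family. In particular, it cannot pass one track and reach the next.
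- A count that steers throughout a phase ends within $\rho$ of a track adjacent to its starting point. This is the nearer of the two, unless the count starts within $2\rho$ of their midpoint.
- Consequently, residues are written, read and erased correctly. A site changes only in a slot in which it is active, and then by at most one.
- During step 2 of Algorithm 1, each coordinate's error exceeds its value at time $n$ by at most $2h$. The site $j$ reached at its end satisfies $|jh-p_z|\le|\hat p_n(z)-p_z|+h$.
- From then on, $|\hat p_k(z)-jh|\le CLh$, where $j$ is the current site.

### E.3 One test

Suppose the current site $j$ of coordinate $y$ is active, and put $x=\lfloor|jh-p_y|/h\rfloor$. Let $P_+$ and $P_-$ be the conditional probabilities that the site moves toward $p_y$ and away from it. If $jh=p_y$, both directions count as away. A move toward $p_y$ replaces $x$ by $(x-1)_+$, and a move away replaces it by $x+1$.

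After a failure, we continue the site process virtually, letting every test move toward $p_y$ if $x\ge1$ and stay put otherwise. This convention can only improve the bounds below.

**Claim.** *For large $n$:*

(a) *$P_-\le\epsilon_i:=2e^{-2^i/16}$ at every level.*

(b) *$P_+\ge0.9$ at every level, if $x\ge A_i$.*

(c) *At each fixed level $i$, $P_+\ge P_-$ if $x\ge1$. How large $n$ must be may depend on $i$.*

(d) *At level $0$, $P_+-P_-\ge c\min\{1,x/L^2\}$ if $x\ge1$.*

*Proof.* By symmetry, assume $p_y\ge jh$. If $x\ge1$, then $j+1$ is a site. If $j-1$ is not a site, this only reduces $P_-$.

Let $w_t$ be the offset of the count from the home track of $j$ after $t$ steps of the Test phase, so $|w_0|\le\rho$. Let $\beta\in[0,\eta/2]$ be the bias for the request $jh$. Let $\tilde w$ start at $w_0$ and have independent increments $\mathrm{Bernoulli}(jh+\beta)-jh$. Couple the two walks by common uniform variables.

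The walks agree until they leave $(-u,u)$. On $[u,u')$ the count steers upward, which keeps $y$ with probability greater than $jh+\beta$. So $w\ge\tilde w$ until $w$ leaves $(-u,u')$. Once $w$ reaches $u'$, it stays with track $j+1$ by (8). Absent failure, it follows that:

- the site does not decrease if $\tilde w>-u/2$ throughout;
- for $x\ge1$, it increases if $\tilde w$ reaches $u'$ before $-u$, by time $T$;
- for $x\ge1$, if $|\tilde w|<u$ throughout, it increases when $\tilde w_T>u/2+4\rho$ and stays when $|\tilde w_T|<u/2$.

Hoeffding's maximal inequality bounds the probability that $\tilde w$ reaches $-u/2$ by $\exp(-2(u/4)^2/T)\le e^{-2^i/16}$. This gives (a). The factor 2 covers the case $jh=p_y$.

Next suppose $\beta u\ge2^{i+2}$, so that $\beta T\ge4u$. By Hoeffding's lemma, $e^{-8\beta\tilde w_t}$ is a supermartingale. So $\tilde w$ reaches $-u$ with probability at most $e^{-8\beta(u-\rho)}\le e^{-16}$. Also $\mathbb P(\tilde w_T<u')\le e^{-8u^2/T}\le e^{-4}$. Hence $P_+\ge0.9$ when $x\geq 1$. Lemma 3.1(2) gives
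$$\beta u\ge c_12^{-i}\min\{W,\ x/L^2\},\tag{9}$$
which is at least $2^{i+2}$ when $x\ge A_i$. This proves (b).

For (c) and (d), fix $i$. It remains to treat $\beta u\le2^{i+2}$. Along any subsequence on which $\beta u\to b$ and $jh(1-jh)\to\sigma^2$, Donsker's theorem gives $\tilde w_{\lfloor tu^2\rfloor}/u\Rightarrow bt+\sigma B_t$, with $B$ a Brownian motion. Stop the limit at the earlier of time $2^{-i}$ and its exit from $(-1,1)$. Call the stopping time $\zeta$ and the stopped value $X$.

The events in the last two items above converge to continuity sets of the limit law. So $\liminf(P_+-P_-)\ge\mathbb P(X>\frac12)-\mathbb P(X<-\frac12)$. By Girsanov's theorem and reflection, this difference equals
$$\mathbb E_{b=0}\Big[2\sinh(bX/\sigma^2)\,e^{-b^2\zeta/(2\sigma^2)};\ X>\tfrac12\Big]\ge c(i)\,b,$$
with $c(i)>0$ independent of $Z$. By compactness, $P_+-P_-\ge c(i)\beta u-o(1)$ uniformly. For $x\ge1$, (9) bounds $\beta u$ below independently of $n$, so the $o(1)$ term can be absorbed. This proves (c) and (d). ∎

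### E.4 Combining the levels

Every sweep tests the current site at least once. It contains at most two tests, because a move changes the parity of the site. Let $x_0$ be the value of $x$ before level $I$. A prime on $x$ denotes its value after a test or a sweep.

**Large errors.** By (b), one test satisfies $\mathbb E\,2^{x'}\le0.65\cdot2^x+2^{A_i+1}$. So one sweep satisfies
$$\mathbb E\,2^{x'}\le0.65\cdot2^x+2^{A_i+2}.$$
Since $0.65^2<\frac12$, level $i$ multiplies $\mathbb E\,2^x$ by at most $2^{-M_i/2}$ and adds at most $12\cdot2^{A_i}$. Starting from $x_0\le1/h$, induction gives $\mathbb E\,2^x\le24\cdot2^{A_i}$ after each level $i\ge1$. The bound $24\cdot2^{A_1}$ persists through the sweeps of level $0$. With $\Phi(x)=x(x+1)$, it follows that
$$\mathbb E[\Phi(x);\ x>2A_1]\le C\quad\text{before each sweep of level }0.\tag{10}$$

**Levels $i\ge1$ add little noise.** Every test satisfies
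$$\mathbb E\,\Phi(x')\le\Phi(x)-2x(P_+-P_-)+2P_-.\tag{11}$$
We have $M_I\epsilon_I=o(1)$, and $M_i\le C4^iL^2$ for $0<i<I$. Hence $\sum_{i\ge1}M_i\epsilon_i\le CL^2$. There is also an $i_0$, independent of $n$, with $\sum_{i>i_0}M_i\epsilon_i\le1$.

Apply (a) at all levels and (c) at the levels $i\le i_0$. Since $2x\le\Phi(x)$, one test satisfies
$$\mathbb E\,\Phi(x')\le(1+\epsilon_i\mathbf 1\{i>i_0\})\,\Phi(x)+2\epsilon_i .$$
So after every sweep of the levels $i\ge1$,
$$\mathbb E\,\Phi(x)\le e^2\,\Phi(x_0)+CL^2.\tag{12}$$

**Level $0$ contracts.** For $x\le2A_1=CL^2$, we have $x\min\{1,x/L^2\}\ge c\,\Phi(x)/L^2$. By (d), (10) and (11), each sweep of level $0$ satisfies
$$\mathbb E\,\Phi(x')\le(1-c/L^2)\,\mathbb E\,\Phi(x)+C .$$
Thus (12) continues to hold, with a larger constant. After $M_0$ sweeps,
$$\mathbb E\,\Phi(x)\le e^{2-c\Lambda}\,\Phi(x_0)+CL^2.\tag{13}$$

### E.5 Conclusion

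Combine (12) and (13) with the last two consequences in E.2, and sum over the coordinates. Failures contribute $o(n^{-10})$, and $L^2h^2=1/(Gn)$. Therefore
$$R_k\le CR_n+\frac C{Gn}\quad(n\le k\le n'),\qquad R_{n'}\le Ce^{-c\Lambda}R_n+\frac C{Gn}.$$
Since $n'\le C\Lambda n$, a large constant $\Lambda$ gives $n'R_{n'}\le\frac12nR_n+C/G$. Iterating over the epochs yields $\limsup nR_n\le C/G$ along their starting times, uniformly on $\mathcal B$. The first inequality extends this to all times. ∎

## F Proof of Corollary 4.4

Put $\chi_y(q)=q_{y+1}/q_y$. Then
$$\mathrm{DSD}(q,p)=\Big\|\sum_yp_y\big(\chi_y(p)-\chi_y(q)\big)\,l(y,\cdot)\Big\|^2\asymp\|\chi(p)-\chi(q)\|_2^2\qquad(p\in\mathcal B).$$
The map $\chi$ is Lipschitz near $\mathcal B$, and its inverse is Lipschitz near $\chi(\mathcal B)$. Since the simplex is bounded, $\mathrm{DSD}(q,p)\ge c\|q-p\|^2$ for all positive $q$. The reverse inequality holds, up to a constant, for $q$ near $\mathcal B$.

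Because $\|\bar p_k-\hat p_k\|\le C/k$, Theorem 4.2 transfers up to an additive constant. The term $k=1$ absorbs that constant, as $\bar p_1$ takes only $S$ values.

Under SIDING, $\bar p_k$ is within $o(1)$ of $\mathcal B$ unless the current or the previous epoch fails. That event has probability $o(k^{-10})$, and $\mathrm{DSD}(\bar p_k,p)\le Ck^2$ always. So Theorem 4.3 transfers too. ∎

## G Proof of Theorem 4.5

For the upper bound, run the single-slot sweeps with $G=Z$ and store the residue in the register. This needs $d\le4\sqrt Z+4$ states, and Appendix E applies unchanged.

For the lower bound, the pair (count, register) is a Markov chain. Let $\Delta_k$ be the increments of the Doob martingale of $N_n$. Then $f_n'=\sum_k\mathbb E[\Delta_k\cdot\text{score of batch }k]$. For each state at time $k-1$, let $\mu$ be its probability. Let $v_1$ and $v_2$ be the conditional means of $|\Delta_k|$ and $\Delta_k^2$ given that state. As in (3), $\sum\mu v_2=\sigma_n^2$.

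Take two independent runs. The absolute difference of their Doob martingales is a submartingale. When both runs occupy the same state, its expected increment is at least $v_1$. Hence $\sum\mu^2v_1\le\sqrt2\,\sigma_n$.

Fix $t\ge1$. Call a state at time $k$ *near* if its count is within $t$ of $kp$. There are at most $3nmt$ near states before time $n$. Each contributes at most $J_3^{1/3}\mu(v_1v_2)^{1/3}$ to $|f_n'|$, because $(\mathbb E|\Delta|^{3/2})^2\le v_1v_2$. By Hölder's inequality, their total contribution is at most $C\sqrt Z\,\sigma_n(nmt)^{1/3}$.

By the Cauchy–Schwarz and Chebyshev inequalities, the remaining states contribute at most
$$C\sqrt Z\,\sigma_n\,t^{-1}\Big(\sum_{k<n}\mathbb E(N_k-kp)^2\Big)^{1/2}.$$
Averaging over $p$ and using (6) gives
$$n\le C\sqrt Z\,E_n\big[(nmt)^{1/3}+\sqrt n\,E_n/t\big].$$
For $n\ge m^2$, take $t=n^{1/8}E_n^{3/4}m^{-1/4}\ge1$. This yields $E_n^2\ge c\,nZ^{-4/5}m^{-2/5}$, and (7) completes the proof. ∎
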